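# A Roberts Theorem for Population-Size-Independent Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Prasad, and Sandholm introduced bundling-boosted auctions as a way to specify a truthful combinatorial auction without knowing how many bidders will take part. We show that, under mild conditions, there is no other way. Our main condition is that a losing bid should not affect whether another bidder wins the grand bundle. A deterministic truthful auction has this property, treats equal bidders equally, and sometimes sells the grand bundle if and only if it is, up to ties, a bundling-boosted auction that sells the grand bundle. This holds for any number of items, with or without free disposal, and with no assumption of efficiency or continuity. We then drop equal treatment. If a high enough bid always wins the grand bundle, the auction maximizes an affine welfare function passed through bidder-specific increasing functions. This replaces the independence of irrelevant alternatives in the theorem of Lavi, Mu'alem, and Nisan with a much weaker condition, and it describes the auction at all bid levels. Finally, we derive axiomatizations of bundle-boosted auctions and VCG, and a reduction to maximal-in-range algorithms.

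## 1 Introduction

A *combinatorial auction* allocates $m$ indivisible items to bidders who have values for bundles. High-revenue truthful auctions are usually designed by searching a parameterized family that generalizes the Vickrey-Clarke-Groves (VCG) auction, such as $\lambda$-auctions [Jehiel *et al.*, 2007] or affine maximizers [Sandholm and Likhodedov, 2015]. A basic question is what such a search leaves out.

When bidders can have arbitrary values over at least three attainable outcomes, every deterministic truthful mechanism is an affine maximizer [Roberts, 1979]. Roberts's theorem does not apply to auctions, where a bidder cares only about her own bundle. Indeed, some non-affine auctions are nearly efficient [Dobzinski and Nisan, 2011]. The main general substitute is due to Lavi *et al.* [2003]. It assumes *independence of irrelevant alternatives* (IIA), a restriction on all bidders and all pairs of allocations, and concludes that the auction is affine once values are high enough.

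Balcan *et al.* [2021] approached auction classes from another direction. Their learning-within-an-instance (LWI) mechanism learns an auction on some groups of bidders and runs it on a group of a different size. For this purpose they introduced *population-size-independent* classes, the largest being the *bundling-boosted auctions*, and they called for further study of such auctions.

In that work, population-size independence is a property of a parameterization. We study a behavioral version: the allocation should not change when someone joins the auction and wins nothing. Losers may still set prices, as in a second-price auction. This requirement says nothing about linearity, boosts, or the influence of winners. We show that a small part of it already yields a Roberts theorem for combinatorial auctions, and that the symmetric case of this theorem produces exactly the bundling-boosted class.

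### 1.1 Setup and the Main Conditions

Let $M=\{1,\dots,m\}$ be the grand bundle. The domain $V$ consists either of all $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, or of the monotone ones (free disposal). Our theorems hold for both. For $b\ne\emptyset$, the single-minded bid $e_b$ is the indicator of $b$ in the first domain and of the supersets of $b$ in the second. We set $e_\emptyset=0$.

The set $S$ of potential bidders is finite or countably infinite. An absent bidder bids zero, and a profile $v$ has finitely many nonzero bids. We write $v_{-i}$ for $v$ with bidder $i$ absent. An auction $f$ deterministically assigns disjoint bundles $f_i(v)$ and payments. We adopt two conventions: nobody receives a nonempty bundle that she values at zero, and a *loser*, meaning a bidder who receives nothing, pays nothing.

If $f$ is truthful, the taxation principle gives prices $p_i(b;v_{-i})\in[0,\infty]$, with $p_i(\emptyset;v_{-i})=0$, such that $f_i(v)$ attains the utility
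$$u_i(v)=\max_b\,\big(v_i(b)-p_i(b;v_{-i})\big).$$
A bundle that no bid obtains has price $\infty$. We use the following conditions.

1. **Loser independence.** If bidder $j$ wins $M$, and another bidder changes her bid and still loses, then $M$ remains a utility-maximizing bundle for $j$.
2. **Equal treatment.** If $v_i=v_j$, then $u_i(v)=u_j(v)$.
3. **Decisiveness.** The price $p_i(M;v_{-i})$ is always finite.

Loser independence holds whenever deleting a loser never changes the allocation. It asks for less, since it concerns only sales of the grand bundle and ignores ties. Decisiveness holds for every auction with a finite welfare approximation ratio.

Given weights $w_i>0$ and boosts $\lambda(\alpha)\in\mathbb R\cup\{-\infty\}$, the *affine welfare* of an allocation $\alpha$ is
$$A_\alpha(v)=\sum_i w_iv_i(\alpha_i)+\lambda(\alpha).$$
An *affine maximizer* chooses an allocation attaining $F(v)=\max_\alpha A_\alpha(v)$ and charges payments that leave $u_i(v)=(F(v)-F(v_{-i}))/w_i$. It is a *$\lambda$-auction* if all weights are 1.

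A $\lambda$-auction is *bundling-boosted* if $\lambda(\alpha)=\omega(\mathsf{blg}(\alpha))$, where $\mathsf{blg}(\alpha)$ is the set of nonempty bundles sold. It is *bundle-boosted* if moreover $\omega(\phi)=\sum_{b\in\phi}\omega(\{b\})$. These are the definitions of Balcan *et al.* [2021], adapted to allow unsold items. To match our conventions, we normalize $\omega(\emptyset)=0$ and require $\omega(\phi)\ge\omega(\phi')$ for $\phi\subseteq\phi'$.

Two truthful auctions are *equivalent* if they give every bidder the same utility at every profile. An auction equivalent to a $\lambda$-auction has the same allocation and payments outside finitely many hyperplanes, for each set of participants.

### 1.2 Summary of the Contributions of this Paper

In Section 2 we characterize bundling-boosted auctions. The proof rests on a quantity we call the *buyout value*. We also show that the characterization fails if losers can affect the allocation or if the grand bundle is never sold.

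In Section 3 we determine the form of all decisive, loser-independent truthful auctions. It combines the affine welfare of Roberts [1979] with increasing transformations like the virtual values of Myerson [1981].

In Section 4 we give consequences for revenue maximization, for subclasses of bundling-boosted auctions, and for welfare approximation.

### 1.3 Additional Related Research

The closest result is that of Lavi *et al.* [2003]. Their IIA condition says that if the outcome changes from $\alpha$ to $\beta$, then some bidder's value difference between $\alpha$ and $\beta$ has changed. A bidder who loses in both has difference zero, so IIA implies loser independence. Characterizations without IIA are known for two bidders, under assumptions such as allocating all items [Lavi *et al.*, 2003; Dobzinski and Sundararajan, 2008] or scale invariance with a good approximation ratio [Dobzinski and Nisan, 2011]. The last of these papers also analyzes prices by testing the auction with bids on the grand bundle alone.

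Loser independence is a weak form of non-bossiness [Satterthwaite and Sonnenschein, 1981]. Nath and Sen [2015] derive affine maximization from full allocation non-bossiness, for rules that are onto a rich allocation space. Mishra and Quadir [2014] characterize non-bossy single-item auctions, and for $m=1$ our Theorem 2 gives a representation of their kind. Ashlagi and Serizawa [2012] characterize the Vickrey auction by anonymity for identical items and unit demand. The idea of writing payoffs as marginal contributions to a potential goes back to Hart and Mas-Colell [1989]. Our proofs do not rely on any of these results.

## 2 Main Characterization

In this section we characterize bundling-boosted auctions. Complete proofs of all results are in the appendix.

**Theorem 1.** *Let $|S|>m$. For a truthful auction $f$, the following are equivalent.*

*(a) $f$ is loser-independent, treats equal bidders equally, and sells $M$ at some profile.*

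*(b) $f$ is equivalent to a bundling-boosted auction with $\omega(\{M\})>-\infty$.*

*If $2\le|S|\le m$, then (a) implies that $f$ is equivalent to a $\lambda$-auction.*

The size condition concerns potential bidders only. One boost vector describes $f$ for every number of actual participants.

### 2.1 Buyout Values

The *buyout value* of bidder $i$ is
$$\theta_i(v)=p_i(M;v_{-i})+u_i(v).$$
It is the level to which she must raise her bid on $M$, keeping her other bids fixed, before she switches to buying everything. In VCG it equals the optimal welfare, whichever bidder we ask.

*Proof sketch of Theorem 1.* Loser independence lets us compare two buyout values at any profile by looking at a contest in which only those two bidders take part and both want only $M$. Equal treatment then forces all buyout values to equal one function $\theta$, so $u_i(v)=\theta(v)-\theta(v_{-i})$. In each single bid, $\theta$ is a maximum of terms $v_i(b)+c_b$. Such a function must jointly be a maximum of terms $\sum_iv_i(\alpha_i)+\lambda(\alpha)$. Equal treatment removes the bidders' names from $\lambda$. □

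### 2.2 Auctions Outside the Class

Affine maximizers with unequal weights show that equal treatment is needed. The next two examples address the other conditions. Each learns a reserve price within the instance.

**Example 1 (Learning from a loser).** Let $m\ge2$, and let $q$ be the third largest of the numbers $\max_bv_i(b)$. Run VCG with reserve price $q$ for each winner. This auction is truthful, treats equal bidders equally, and sells $M$. It is not loser-independent, so it is not equivalent to a bundling-boosted auction.

**Example 2 (Learning from a winner).** Let $m=2$, and let $x_i,y_i$ be bidder $i$'s values for items 1 and 2. Run VCG with at most one item per bidder and with reserve price
$$r=\max\Big\{0,\ \max_i\min\{x_i-y_i,\ x_i/2\}\Big\}$$
on item 2. Charge each bidder as if $r$ had been computed without her bid. This auction is truthful and treats equal bidders equally. Deleting a loser never changes its allocation. Yet it is not equivalent to any $\lambda$-auction. It escapes Theorem 1 only because it never sells $M$.

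## 3 Auctions Without Equal Treatment

Without equal treatment, nonlinear rules appear even for one item, as in Myerson's auction with asymmetric bidders. We show that this is the only kind of nonlinearity possible.

Given weights, boosts, and increasing functions $\psi_i$, define the *score* of a nonempty allocation by
$$\mathrm{score}(\alpha,v)=\max_{i:\,\alpha_i\ne\emptyset}\psi_i\big(A_\alpha(v)\big),$$
with $\psi_i(-\infty)=-\infty$. The empty allocation has score 0. Below, "almost every" refers to Lebesgue measure on $V^S$.

**Theorem 2.** *Let $S$ be finite, and let $f$ be truthful, loser-independent, and decisive. There are weights, boosts, strictly increasing functions $\psi_i:\mathbb R\to\mathbb R$ that tend to $\infty$, and a partition of $S$ into groups, with the following properties.*

*(a) At almost every profile, $f(v)$ is the unique allocation of highest score, and each of its winners attains the maximum defining that score.*

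*(b) A nonempty allocation has a finite boost only if its winners belong to one group. Every allocation that gives $M$ to a bidder has a finite boost.*

*(c) Within a group, the functions $\psi_i$ agree at all sufficiently large arguments.*

*Proof sketch.* Buyout values need no longer be equal, but they never move in opposite directions. If one bidder affects another's choice among nonempty bundles, this forces their buyout values to be linearly related at high levels. These relations define the groups and weights, and the argument for Theorem 1 supplies the boosts. A bidder can reach a high level by raising her own bid, which does not change her prices. So the affine formula governs her choice among nonempty bundles at every profile. The functions $\psi_i$ determine whether she wins. □

Theorem 2 gives a necessary form; not every choice of its parameters is truthful. With a single group, it yields the conclusion of Lavi *et al.* without IIA, and one high bid suffices.

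**Corollary 1.** *Suppose in addition that every two bidders win together on a set of positive measure. Then there is $L$ such that $f$ agrees with an affine maximizer at almost every profile in which some bidder bids at least $L$ on $M$.*

The threshold cannot be removed. The following example resembles the relaxed affine minimizers used in scheduling [Christodoulou *et al.*, 2020].

**Example 3 (Nonlinearity at low bids).** Take two bidders, two items, and free disposal. Let $z_i=v_i(M)$. Give item 1 to bidder 1 and item 2 to bidder 2 if
$$v_1(\{1\})+v_2(\{2\})-1>\max\{z_1,z_2\}.$$
Otherwise give $M$ to bidder 2 if $\min\{z_2,z_2^2\}>z_1$, and failing that to bidder 1 if $z_1>0$. This rule satisfies the hypotheses of Corollary 1, but one of its decision boundaries is a parabola.

## 4 Consequences for Auction Design

### 4.1 Revenue Maximization

Fix a distribution over profiles in which the set of participants is random and the bids have a density given that set. Bids may be arbitrarily correlated. By Theorem 1, every truthful auction satisfying (a) earns the same revenue as some bundling-boosted auction, almost surely. Optimizing over all such auctions is therefore a search over one boost per bundling, and its dimension does not depend on the number of bidders.

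The theorem also limits learning within an instance. Suppose a deterministic truthful auction treats equal bidders equally and sometimes sells $M$. It can depart from a fixed boost vector only by letting a loser affect whether someone else wins $M$.

### 4.2 Subclasses of Bundling-Boosted Auctions

Call a profile *conflict-free* if it has the form $(t_ie_{\alpha_i})_i$ for an allocation $\alpha$ and positive numbers $t_i$.

**Corollary 2.** *Let $|S|>m$, and let $f$ be a truthful auction satisfying Theorem 1(a).*

*(a) If every bidder in a conflict-free profile gets the utility she would get alone, then $f$ is equivalent to a bundle-boosted auction.*

*(b) If every participant in a conflict-free profile wins, then $f$ is equivalent to VCG.*

*(c) If scaling all bids by a positive constant never changes the allocation, then $f$ is equivalent to VCG restricted to a fixed family of bundlings.*

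The classical characterization of VCG assumes efficiency [Green and Laffont, 1977]. Part (b) derives it, up to ties, from the auction's behavior when nobody competes.

### 4.3 Welfare Approximation

A *maximal-in-range* algorithm maximizes welfare over a fixed set of allocations. Qiu and Weinberg [2024] determine the limits of these algorithms and record the folklore reduction to them from affine maximizers. Theorem 2 extends that reduction to loser-independent auctions.

**Corollary 3.** *Let $f$ be a truthful, loser-independent auction for $n$ bidders that always obtains at least a $1/\rho$ fraction of the optimal welfare. Then some maximal-in-range algorithm has the same guarantee and can be computed, on integer valuations, by at most $n$ runs of $f$. In each run, every bid is a fixed affine function of that bidder's valuation.*

## 5 Conclusions and Future Research

We showed that bundling-boosted auctions follow from truthfulness, equal treatment, the possibility of selling the grand bundle, and a weak restriction on losers. For decisive auctions, the same restriction yields a Roberts theorem without equal treatment.

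Three questions remain. Our arguments use bids on the grand bundle alone, so they do not cover complement-free domains. They also do not cover auctions that are only truthful in expectation. Finally, Example 2 shows that withholding the grand bundle permits new auctions. It would be useful to classify these and to find out how much more revenue they can earn.

## References

[Ashlagi and Serizawa, 2012] Itai Ashlagi and Shigehiro Serizawa. Characterizing Vickrey allocation rule by anonymity. *Social Choice and Welfare*, 2012.

[Balcan *et al.*, 2021] Maria-Florina Balcan, Siddharth Prasad, and Tuomas Sandholm. Learning within an instance for designing high-revenue combinatorial auctions. In *IJCAI*, 2021.

[Christodoulou *et al.*, 2020] George Christodoulou, Elias Koutsoupias, and Annamária Kovács. On the Nisan-Ronen conjecture for submodular valuations. In *STOC*, 2020.

[Dobzinski and Nisan, 2011] Shahar Dobzinski and Noam Nisan. Multi-unit auctions: Beyond Roberts. In *EC*, 2011.

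[Dobzinski and Sundararajan, 2008] Shahar Dobzinski and Mukund Sundararajan. On characterizations of truthful mechanisms for combinatorial auctions and scheduling. In *EC*, 2008.

[Green and Laffont, 1977] Jerry Green and Jean-Jacques Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. *Econometrica*, 1977.

[Hart and Mas-Colell, 1989] Sergiu Hart and Andreu Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

[Jehiel *et al.*, 2007] Philippe Jehiel, Moritz Meyer-ter-Vehn, and Benny Moldovanu. Mixed bundling auctions. *Journal of Economic Theory*, 2007.

[Lavi *et al.*, 2003] Ron Lavi, Ahuva Mu'alem, and Noam Nisan. Towards a characterization of truthful combinatorial auctions. In *FOCS*, 2003.

[Mishra and Quadir, 2014] Debasis Mishra and Abdul Quadir. Non-bossy single object auctions. *Economic Theory Bulletin*, 2014.

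[Myerson, 1981] Roger Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[Nath and Sen, 2015] Swaprava Nath and Arunava Sen. Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation*, 2015.

[Qiu and Weinberg, 2024] Frederick V. Qiu and S. Matthew Weinberg. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. In *STOC*, 2024.

[Roberts, 1979] Kevin Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.

[Sandholm and Likhodedov, 2015] Tuomas Sandholm and Anton Likhodedov. Automated design of revenue-maximizing combinatorial auctions. *Operations Research*, 2015.

[Satterthwaite and Sonnenschein, 1981] Mark Satterthwaite and Hugo Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 1981.

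## A Omitted results and proofs from Section 2

For $x\in\mathbb R$, let $v_i^x(b)=\max\{v_i(b)+x,0\}$ for $b\neq\emptyset$. Let $\vee$ denote the pointwise maximum. Both operations preserve $V$. Write $v_i'\prec v_i$ if every nonempty $b$ has $v_i'(b)<v_i(b)$ or $v_i'(b)=0$. In particular, $0\prec v_i$, and $v_i^x\prec v_i^{x'}$ for $x<x'$.

The taxation principle and our conventions give four facts.

- **(F1)** $\theta_i(v)=\theta_i(v_{-i})+u_i(v)$. Hence $\theta_i$ is nondecreasing in $v_i$, and replacing $v_i$ by $v_i^x$ with $x\ge0$ raises it by at most $x$.
- **(F2)** $\theta_i(v)\ge v_i(M)$, with equality exactly when $M$ maximizes $i$'s utility. If $z>\theta_i(v)$, then $i$ wins $M$ by bidding $v_i\vee ze_M$.
- **(F3)** If $i$ loses with $v_i$, she loses with every $v_i'\prec v_i$.
- **(F4)** If $v_i$ is interior to $V$, and $u_i(v_i',v_{-i})=v_i'(b)+\text{const}$ for $v_i'$ near $v_i$, then $f_i(v)=b$.

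In Lemmas 1 and 2, $f$ is truthful and loser-independent, and buyout values may be infinite.

**Lemma 1.** *If $v_i'\prec v_i$ and $j\ne i$, then $\theta_j(v_i',v_{-i})\le\theta_j(v)$.*

*Proof.* Take any $z>\theta_j(v)$ and let $j$ bid $v_j\vee ze_M$. She wins $M$, so $i$ loses. By (F3), $i$ also loses with $v_i'$. By loser independence, $M$ remains optimal for $j$, so her buyout value is $z$. Lowering her bid back to $v_j$ gives $\theta_j(v_i',v_{-i})\le z$. □

The *duel* $(z,z')$ between $i$ and $j$ is the profile in which they bid $ze_M$ and $z'e_M$ and all others are absent. At least one of the two loses.

**Lemma 2.** *Suppose $i$ loses the duel $(z,z')$ against $j$. Then $\theta_i(v)<z$ implies $\theta_j(v)\le z'$, at every profile $v$.*

*Proof.* Choose $\eta>0$ and $\tilde z$ with $\theta_i(v)+\eta<\tilde z<z$. Obtain $\tilde v$ from $v$ by giving $i$ the bid $v_i^\eta\vee\tilde ze_M$. Then $i$ wins $M$ at $\tilde v$, so $j$ loses and $\theta_j(\tilde v)=p_j(M;\tilde v_{-j})$.

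Suppose this price exceeds $z'$. Then $j$ still loses after changing her bid to $z'e_M$. By loser independence, $i$'s buyout value at the resulting profile is $\tilde z$. By Lemma 1, it is at most $\tilde z$ after all other bidders are deleted. So $i$'s price for $M$ against $z'e_M$ alone is less than $z$, and she wins the duel. This is a contradiction.

Thus $\theta_j(\tilde v)\le z'$. Since $v_i\prec\tilde v_i$, Lemma 1 gives $\theta_j(v)\le z'$. □

For a tuple of bundles $a$, write $te_a=(te_{a_i})_i$ and $w(a)=\sum_{i:a_i\ne\emptyset}w_i$.

**Lemma 3.** *Let $f$ be truthful, let $C\subseteq S$ be finite, and let $w_i>0$. Let $F$ be a real function on profiles supported on $C$. Suppose that for each $i\in C$ and $v_{-i}$ there are constants $c,c'$ with*
$$F(\cdot,v_{-i})=\max\{c,\ c'+w_iu_i(\cdot,v_{-i})\}.$$
*Then $F(v)=\max_\alpha A_\alpha(v)$, where $\alpha$ ranges over allocations to $C$ and*
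$$\lambda(\alpha)=\lim_{t\to\infty}\big(F(te_\alpha)-t\,w(\alpha)\big).\tag{1}$$

*Proof.* As a function of $v_i$, $F$ has the form $\max_b(w_iv_i(b)+c_b)$ with $c_b\in\mathbb R\cup\{-\infty\}$. It is therefore nondecreasing and $w_i$-Lipschitz in the sup norm. For any tuple $a$ of bundles, disjoint or not, let $\lambda_t(a)=F(te_a)-t\,w(a)$. This is nonincreasing in $t$, so it has a limit $\lambda(a)\in\mathbb R\cup\{-\infty\}$.

Fix $v$ and let $t$ exceed all its values. Since $v_i\ge v_i(a_i)e_{a_i}$, every tuple satisfies
$$F(v)\ \ge\ F\big((v_i(a_i)e_{a_i})_i\big)\ \ge\ \sum_iw_iv_i(a_i)+\lambda_t(a).$$

To find a tuple with equality, go through the bidders in order. At the current profile, choose $a_i$ attaining $\max_b(w_iv_i(b)+c_b)$, and replace $v_i$ by $te_{a_i}$. If $a_i\ne\emptyset$, then $F$ rises by at least $w_i(t-v_i(a_i))$. If $a_i=\emptyset$, it does not fall. Summing these changes gives $F(v)\le\sum_iw_iv_i(a_i)+\lambda_t(a)$. There are finitely many tuples, so letting $t\to\infty$ yields $F(v)=\max_aA_a(v)$.

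It remains to discard tuples that are not allocations. On a dense set of interior profiles, the maximizing tuple $a$ is unique. At such a profile, suppose $a_i\ne\emptyset$. Locally $F=w_iv_i(a_i)+\text{const}$ as a function of $v_i$. Thus $F>c$ there, and (F4) gives $f_i(v)=a_i$. Hence the bundles of $a$ are disjoint. The maximum over allocations therefore equals $F$ on a dense set, and by continuity everywhere. □

*Proof of Theorem 1.* Assume (a) and $|S|\ge2$. In the duel $(z',z')$ someone loses, so equal treatment gives both bidders utility zero. Bidder $i$'s price for $M$ against $z'e_M$ is therefore at least $z'$, and she loses every duel $(z,z')$ with $z<z'$. Lemma 2 gives $\theta_j\le\theta_i$. By symmetry, all buyout values equal one function $\theta$.

Deleting bidders one at a time and using (F1) shows that $\theta(v)$ is $\theta(0)$ plus a finite sum of utilities. Since $\theta$ is finite at a profile where $M$ is sold, it is finite everywhere. Put $F=\theta-\theta(0)$. Then
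$$u_i(v)=F(v)-F(v_{-i}).\tag{2}$$
Apply Lemma 3 with unit weights to every finite set of bidders. The boosts (1) do not depend on the set chosen, so $F(v)=\max_\alpha A_\alpha(v)$ for all $v$. By (2), $f$ is equivalent to a $\lambda$-auction.

The empty allocation has boost 0, and giving $M$ to a bidder has boost $-\theta(0)$. Removing a winner from an allocation cannot lower its boost, because $u_i(te_\alpha)\le t$.

Suppose $j$ is absent at $v$, and let $v'$ add $j$ with the bid $v_i$. Equal treatment and (2) give $F(v'_{-i})=F(v'_{-j})=F(v)$. So moving a bid to an absent bidder does not change $F$. If $|S|>m$, every profile $te_\alpha$ has an absent bidder, and such moves can reassign its bids in any way. By (1), $\lambda(\alpha)$ depends only on $\mathsf{blg}(\alpha)$. This proves (b).

Conversely, assume (b), and let $F$ be the maximum boosted welfare. Equation (2) holds, and the symmetry of $F$ gives equal treatment. For large $z$,
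$$u_j(ze_M,v_{-j})=z+\omega(\{M\})-F(v_{-j}).$$
So $M$ is sold, its price is $F(v_{-j})-\omega(\{M\})$, and $\theta_j=F-\omega(\{M\})$. By (2), replacing one losing bid with another leaves $F$ unchanged. Loser independence follows from (F2). □

*Details for Example 1.* Break ties toward fewer winners. Let $q_i$ be the second largest of the other bidders' maximum values. If $\max_bv_i(b)>q_i$, then $q=q_i$. Otherwise $\max_bv_i(b)\le q\le q_i$, and $i$ loses under either reserve. So she always gets an optimal bundle at the prices of VCG with reserve $q_i$. This gives truthfulness and equal treatment.

Now take the bids $10e_{\{1\}}\vee13e_M$, $5e_{\{2\}}$, and $ze_M$. The third bidder loses at both $z=3$ and $z=1$. The first wins $M$ at $z=3$, but strictly prefers item 1 at $z=1$. □

*Details for Example 2.* Break ties by a fixed order that first prefers leaving item 2 unsold and then prefers fewer winners. Let $X=\max_kx_k$, and let $X+D$ be the best welfare among allocations that sell item 2. Item 2 is sold exactly when $D>r$, and $r$ has no other effect on the allocation.

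Let $r_{-i}$ be the reserve computed without $i$. Replacing $r$ by $r_{-i}$ matters only if $r_{-i}<D\le r$. In that case $D>0$, $x_i\ge2D$, and $x_i-y_i\ge D$. Also, every $k\ne i$ with $x_k\ge2D$ has $y_k>x_k-D$. We claim that $i$ then receives item 1 under both reserves.

If some $k\ne i$ had $x_k=X$, then $x_i+y_k>X+D$, which is impossible. So $i$ is the unique highest bidder on item 1, and she is served under both reserves. If she received item 2, item 1 would go to a bidder $k$ with $x_k=x_i+D-y_i\ge2D$. Again $x_i+y_k>X+D$. This proves the claim.

Thus $i$ always receives the bundle she would get under reserve $r_{-i}$, which gives truthfulness and equal treatment. If she loses, the whole allocation is the one under $r_{-i}$, and deleting her leaves it unchanged.

For the bids $xe_{\{1\}}$ and $ye_{\{2\}}$, the second bidder has utility $\max\{y-x/2,0\}$. Utilities in a $\lambda$-auction have only integer slopes in $x$. □

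## B Omitted results and proofs from Section 3

Assume the hypotheses of Theorem 2. All buyout values are now finite.

**Lemma 4.** *If $\theta_i(v)<\theta_i(v')$, then $\theta_j(v)\le\theta_j(v')$ for every $j$.*

*Proof.* Otherwise choose $\theta_i(v)<z<\theta_i(v')$ and $\theta_j(v')<z'<\theta_j(v)$. If $i$ loses the duel $(z,z')$, Lemma 2 gives $\theta_j(v)\le z'$. If $j$ loses, it gives $\theta_i(v')\le z$. Both are contradictions. □

The bids $ze_M$ show that $\theta_i$ takes every value in $[\theta_i(0),\infty)$. Lemma 4 then implies that, along any sequence of profiles, if one buyout value tends to infinity then all do.

Write $i\sim j$ if there are constants $\sigma>0$ and $c$ such that $\theta_i=\sigma\theta_j+c$ wherever $\theta_i$ is large enough. By the preceding observation, this is an equivalence relation. Its classes are the *groups*.

Define
$$g_i(v)=p_i(M;v_{-i})+\max_{b\ne\emptyset}\big(v_i(b)-p_i(b;v_{-i})\big).$$
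Prices are nonnegative, so for all $x\in\mathbb R$,
$$\theta_i(v_i^x,v_{-i})=\max\{\theta_i(v_{-i}),\ g_i(v)+x\}.\tag{3}$$

**Lemma 5.** *If $j\neq i$ and $g_i(v)\ne g_i(v_{-j})$ for some $v$, then $i\sim j$.*

*Proof.* Fix the other bids. Let $s(x,y)$ and $t(x,y)$ be $\theta_i$ and $\theta_j$ when the two bidders bid $v_i^x$ and $v_j^y$. By (3), there are real functions $P_0,P,Q_0,Q$ with
$$s(x,y)=\max\{P_0(y),\,x+P(y)\},\qquad t(x,y)=\max\{Q_0(x),\,y+Q(x)\}.$$
By Lemma 1, $s$ and $t$ are nondecreasing in both arguments. Letting the other argument tend to $\pm\infty$ shows that these four functions are nondecreasing too. Since $v_j^y=0$ for very negative $y$, the hypothesis gives $y_0<0$ with $d=P(0)-P(y_0)>0$.

*Step 1: a rectangle on which neither constant term matters.* Choose $X$ such that $s(x,y)=x+P(y)$ for all $x\ge X$ and $y\in[y_0,1]$. Put $x_k=X+kd/2$. As $s(x_k,y_0)\to\infty$, also $t(x_k,y_0)\to\infty$. Choose $k\ge1$ with $t(x_k,y_0)<t(x_{k+1},y_0)$, and let $I=(x_{k-1},x_k)$ and $J=(0,1)$.

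For $x\in I$ we have $s(x,0)>s(x_{k+1},y_0)$. By Lemma 4,
$$t(x,0)\ge t(x_{k+1},y_0)>t(x,y_0)\ge Q_0(x).$$
Hence $s=x+P(y)$ and $t=y+Q(x)$ throughout $I\times J$.

*Step 2: linearity on the rectangle.* For $x<x'$ in $I$ and $y<y'$ in $J$, apply Lemma 4 to $(x',y)$ and $(x,y')$. This gives
$$\big[(x'-x)-(P(y')-P(y))\big]\,\big[(Q(x')-Q(x))-(y'-y)\big]\ge0.\tag{4}$$
Being monotone, $P$ has a finite derivative $\sigma\ge0$ at some $y\in J$. Fix $x<x'$ in $I$ and $\beta>0$. Divide $[x,x']$ into equal pieces of sufficiently small length $h$, and apply (4) to each piece with $y'=y+h/\beta$.

If $\beta>\sigma$, the first factor is positive, and summing gives $Q(x')-Q(x)\ge(x'-x)/\beta$. This forces $\sigma>0$. If $\beta<\sigma$, we obtain the reverse inequality. So $Q$ is affine on $I$ with slope $1/\sigma$. Exchanging the roles of $P$ and $Q$ shows that $P$ is affine on $J$ with slope $\sigma$.

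*Step 3: linearity at all high levels.* Let $(s_1,t_1)$ and $(s_2,t_2)$ be the values of $(\theta_i,\theta_j)$ at any two profiles, with $s_1$ large and $s_1\le s_2<s_1+\sigma$. For small $\eta>0$, choose $y<y'$ in $J$ and $x\ge X$ with
$$s(x,y)=s_1-\eta,\qquad s(x,y')=s_2+\eta.$$
By Lemma 4, and because $t$ is 1-Lipschitz in $y$,
$$t_2-t_1\le t(x,y')-t(x,y)\le y'-y=(s_2-s_1+2\eta)/\sigma.$$
Thus $t_2-t_1\le(s_2-s_1)/\sigma$. Since $\theta_i$ takes all large values, passing through intermediate profiles removes the restriction $s_2<s_1+\sigma$.

For large $y$, we have $t(x,y)=y+Q(x)$ on $I$. The symmetric argument therefore gives $s_2-s_1\le\sigma(t_2-t_1)$ whenever $t_1\le t_2$ are large. By Lemma 4, any two profiles can be labeled so that $s_1\le s_2$ and $t_1\le t_2$. At high levels, then, $s_2-s_1=\sigma(t_2-t_1)$, so $i\sim j$. □

In each group $C$, choose $w_i>0$ and $c_i$ so that the functions $\tau_i=w_i\theta_i+c_i$ coincide wherever one of them is large. Subtract a large common constant. We may then assume that $\tau_i(0)<0$ and that $F_C=\max\{\tau_i,0\}$ is the same function for all $i\in C$.

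By (F1), Lemma 3 applies to $F_C$ on profiles supported on $C$. It supplies boosts for the nonempty allocations to $C$. Set $\lambda(\alpha)=-\infty$ if $\alpha$ has winners in different groups. By (1), giving $M$ to $i$ has boost $c_i$. This proves part (b) of Theorem 2. Let
$$G_i(v)=\max_{\alpha:\,\alpha_i\ne\emptyset}A_\alpha(v).$$

**Lemma 6.** *At every profile, $G_i(v)=w_ig_i(v)+c_i$. Consequently,*
$$\tau_i(v)=\max\{\tau_i(v_{-i}),\ G_i(v)\},\tag{5}$$
*and $i$ loses if $G_i(v)<\tau_i(v)$.*

*Proof.* Let $C$ be $i$'s group. Deleting bidders outside $C$ changes neither $G_i$ nor, by Lemma 5, $g_i$. So assume $v$ is supported on $C$, and replace $v_i$ by $v_i^x$ for large $x$. By (3), $F_C$ becomes $w_i(g_i(v)+x)+c_i$. By Lemma 3, it becomes the maximum of $G_i(v)+w_ix$ and a constant. Comparing the two proves the first claim. The rest follows from (3) and the definition of $g_i$. □

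**Lemma 7.** *If $G_k(v)<\tau_k(v)$, then deleting $k$ changes no buyout value.*

*Proof.* For bidder $k$ herself, use (5). For $i\ne k$, Lemma 1 gives $\theta_i(v_{-k})\le\theta_i(v)$. Suppose $\theta_i(v_{-k})<z<\theta_i(v)$, and let $i$ bid $v_i^\eta\vee ze_M$ for small $\eta>0$. She wins $M$ when $k$ is absent.

When $k$ is present, this change of bid does not lower $\tau_k$, by Lemma 1. It raises $G_k$ by at most $w_i\eta$, because no allocation serving $k$ gives $M$ to $i$. So $k$ still loses if $\eta$ is small enough. By loser independence, $M$ is optimal for $i$ with $k$ present. Hence $\theta_i(v)\le z$, a contradiction. □

*Proof of Theorem 2.* Let $\Lambda(v)=\sum_i(\tau_i(v)-\tau_i(0))$, which is nonnegative by Lemma 1 and (F1). Define
$$\psi_i(s)=\inf\{\Lambda(v):\tau_i(v)=s\}\quad\text{for }s\ge\tau_i(0),$$
and $\psi_i(s)=s-\tau_i(0)$ otherwise. If $\tau_i(v)=s<s'=\tau_i(v')$, Lemma 4 gives
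$$\Lambda(v')\ge\Lambda(v)+s'-s.\tag{6}$$
So $\psi_i$ is strictly increasing and tends to infinity. For $s>0$, the set $\{\tau_i=s\}$ is the same for all members of a group. This proves (c).

Call $s$ *regular* if, for every $i$, $\Lambda$ is constant on $\{\tau_i=s\}$. For fixed $i$, (6) shows that the values of $\Lambda$ on these sets occupy disjoint intervals. Hence only countably many $s$ are not regular.

Consider an interior profile $v$ with two properties:

- The highest-scoring allocation is unique.
- If $v'$ is obtained from $v$ by deleting any set of bidders, then $G_k(v')$ is regular for each remaining bidder $k$.

Almost every profile has both. The second fails only on countably many hyperplanes. For the first, distinct nonempty allocations have linearly independent affine welfare forms, apart from their constants. Since the $\psi_i$ are strictly increasing, their finite scores tie with each other, or with 0, only on a null set.

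Let $T(v')$ be the highest score at $v'$. Equation (5) and the inequality $\psi_i(\tau_i(v'))\le\Lambda(v')$ give $T(v')\le\Lambda(v')$. We prove equality for every $v'$ obtained from $v$ by deletions, by induction on the number of remaining bidders. With none, both sides are zero. Otherwise take a remaining bidder $k$. If $G_k(v')<\tau_k(v')$, Lemma 7 gives
$$\Lambda(v')=\Lambda(v'_{-k})=T(v'_{-k})\le T(v').$$
If $G_k(v')=\tau_k(v')$, regularity gives $\Lambda(v')=\psi_k(G_k(v'))\le T(v')$.

Now let $\alpha$ have the highest score at $v$. If $G_i(v)=\tau_i(v)$, then $\psi_i(G_i(v))=\Lambda(v)=T(v)$, so $\alpha$ is the only allocation attaining $G_i(v)$. In particular, a bidder with $\alpha_i=\emptyset$ has $G_i(v)<\tau_i(v)$ and loses.

Suppose $\alpha_i\ne\emptyset$. Deleting $i$ strictly lowers the score of $\alpha$ and raises no other score. Thus $\Lambda(v_{-i})<\Lambda(v)$. Lemma 7 forces $G_i(v)=\tau_i(v)$, so $i$ attains the maximum defining the score of $\alpha$. Regularity then gives $\tau_i(v_{-i})<\tau_i(v)$. By (5) and (F1), for bids near $v_i$,
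$$w_iu_i=A_\alpha-\tau_i(v_{-i}).$$
By (F4), $f_i(v)=\alpha_i$. This proves (a). □

*Proof of Corollary 1.* By Theorem 2(a) and (b), there is one group. A large enough bid on $M$ makes the largest affine welfare of a nonempty allocation so high that all $\psi_i$ agree there and are positive. The highest-scoring allocation then maximizes affine welfare. □

*Details for Example 3.* If the rival's bid on $M$ exceeds 1, a bidder faces the affine maximizer over the three nonempty outcomes, with boost $-1$ for the split. If the rival's bid is at most 1, free disposal rules out the split. Bidder 1 then faces price $z_2^2$ for $M$, and bidder 2 faces price $\sqrt{z_1}$. So the rule is truthful and decisive. Whenever one bidder loses, the other wins $M$ if she values it, which gives loser independence. The split occurs on a set of positive measure. For bids below 1, the boundary is $z_1=z_2^2$. □

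## C Omitted proofs from Section 4

*Proof of Corollary 2.* By (2), $F(te_\alpha)$ is the sum of the utilities that the bidders of $te_\alpha$ get on arrival when they are added one at a time.

In (a), each term equals the bidder's utility alone. By (1), $\omega$ is additive over bundles.

In (b), a participant wins with an arbitrarily small positive bid, so some bundle she values has price zero. Each term equals $t$, and $\omega\equiv0$.

In (c), the envelope formula $u_i(v)=\int_0^1v_i(f_i(sv_i,v_{-i}))\,ds$ shows that utilities are positively homogeneous. So is $F$, and every limit in (1) is $0$ or $-\infty$. □

*Proof of Corollary 3.* The welfare guarantee forces a large enough bid $ze_M$ to win. So $f$ is decisive and Theorem 2 applies. Let $R$ be the set of nonempty allocations with finite boost. At almost every profile, $f(v)$ is empty or belongs to $R$. By continuity, the best allocation in $R$ has at least a $1/\rho$ fraction of the optimal welfare at every profile.

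Take valuations $\xi_i\in V$ with values in $(\frac1{4n},\frac1{2n})$ on nonempty bundles, and let $K$ be large. For each group $C$, run $f$ with bids $K(v_i+\xi_i)/w_i$ for $i\in C$ and $\xi_i$ for $i\notin C$.

Scores outside $C$ are bounded above, while giving $M$ to a member of $C$ has affine welfare at least $K/(4n)$ plus a constant. So for $K$ large enough, independently of $v$ and $\xi$, the highest-scoring allocation maximizes
$$K\sum_{i\in C}(v_i+\xi_i)(\alpha_i)+\lambda(\alpha)$$
over the allocations in $R$ whose winners lie in $C$. Take $K/2$ larger than every difference of finite boosts. For integer $v$, this allocation then maximizes welfare over the same set.

There are countably many integer profiles. For fixed $K$, almost every choice of $\xi$ therefore keeps all these runs outside the exceptional set of Theorem 2. Fix such a choice. The best of the at most $n$ outputs maximizes welfare over $R$. □
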